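# EXACTLY UNBIASED DENSITY ESTIMATION WITH AN AUXILIARY VARIATE: THRESHOLDS IN A GAMMA MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let Y have distribution function F and an unknown density f, ranging over a Hölder ball of densities on [0,1] bounded away from zero. Along with Y we observe a concomitant X = F(Y) + W, where W is independent of Y and has a known gamma law of shape α. From n pairs, the value of f at an interior point has an exactly unbiased estimator with bounded first absolute moment if n ≥ 3 and α < 1 − 1/n. It has none if n ≤ 2 or α > 1 − 1/n. We also find the critical shape for every moment of order p ≥ 2. For the variance it is 1/14, provided n ≥ 7 and the smoothness is at least 5. If the copula is known but the density of X is not, no finite amount of additional data on X permits unbiased estimation.

## INTRODUCTION

Rosenblatt (1956) showed that a sample of fixed size from an unknown continuous density f admits no unbiased estimator of f(y). Bickel and Lehmann (1969) and Liu and Brown (1993) give general obstructions of this kind. Rosenblatt's theorem led Ahmad and Singh (1985) to seek a smaller bias through a concomitant X, whose density ψ is either known or estimated from additional data. Their ratio and regression estimators remain biased and converge at the usual rate. We ask whether a concomitant can remove the bias altogether.

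Later work on auxiliary information reduces the error of biased estimators; see Hall and Neumeyer (2006), Felber, Kohler and Krzyżak (2015), and Oryshchenko and Smith (2019). Outside parametric families, exact unbiasedness has been obtained in three ways that we know of. The density may be band-limited (Chacón, Montanero and Nogales (2007)). The sample size may be random (Rychlik (1995)). Or a conditional density of Y may be computable, as when Y − X is independent of X, or in a simulation model of known structure (L'Ecuyer, Puchhammer and Ben Abdellah (2022)). Here the sample size is fixed, f ranges over a Hölder ball, and the joint law of X and F(Y) is the same for every f.

Something must be assumed about the dependence, since X could otherwise be independent of Y. We take X = F(Y) + W with gamma noise W of shape α. This amounts to fixing ψ and a copula. As in Ahmad and Singh (1985), the pair has a joint density. By enlarging the scale of W, the joint law can be brought arbitrarily close to independence in total variation, without affecting any threshold below.

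In Section 1 we construct unbiased estimators for n ≥ 3 and α < 1 − 1/n. For example, three pairs suffice with chi-square noise on one degree of freedom. For p ≥ 2 and smoothness s we construct unbiased estimators with bounded p-th moment whenever α is less than

$$\alpha^*(n,s,p)=\max_{3\le r\le n}\alpha_r,\qquad \alpha_r=\frac{q\sigma_r-r}{r(\sigma_r+1)},\qquad \sigma_r=\min(s,r-2),\qquad q=\frac p{p-1}.$$

We put α\* = −∞ for n ≤ 2. In Section 2 we show that neither threshold can be raised, and that additional data cannot replace knowledge of ψ. We do not settle the cases in which α equals a threshold, nor the exact threshold for 1 < p < 2.

Several ingredients are borrowed. Removing bias by reweighting a telescoping series is the idea behind Rychlik (1995), McLeish (2011) and Rhee and Glynn (2015); our Lemma 1.1 sums the entire series with a fixed number of observations. Noise is removed with Marchaud's fractional derivative (Samko, Kilbas and Marichev (1993)). That a pole in an error density carries unusually precise information is classical (Ibragimov and Has'minskii (1981)). The negative results apply information inequalities of the type of Barankin (1949) to suitable mixtures.

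## 1. RATIO TYPE UNBIASED ESTIMATORS

Fix y ∈ (0,1), s > 0 and L > 1. Let $\mathcal F$ be the set of densities f ≥ 1/L on [0,1] whose derivatives of orders 0, …, ⌈s⌉−1 are bounded by L, the last being Hölder with exponent s − ⌈s⌉ + 1 and constant L. We observe n independent copies of (X,Y), where Y has density f ∈ $\mathcal F$ and

$$X=F(Y)+W,\qquad W\sim g(w)=\frac{\lambda^\alpha}{\Gamma(\alpha)}\,w^{\alpha-1}e^{-\lambda w}\quad(w>0).\tag{1.1}$$

Here W is independent of Y, and α, λ > 0 are known. The joint density is β(x,z) = g(x − F(z))f(z). A concomitant with this copula and any other known density reduces to (1.1) by a known monotone transformation.

We call T *unbiased of order p* if $E_fT=f(y)$ for all f ∈ $\mathcal F$ and $\sup_{\mathcal F}E_f|T|^p<\infty$. Write a = 1 − α. The positive constants c and C depend only on n, s, L, p, α, λ and y.

### 1.1 THE CASE: F(Y) OBSERVED

Suppose for the moment that $U_i=F(Y_i)$ is available. Fix an integer r with 3 ≤ r ≤ ⌈s⌉ + 2, and put m = r − 1 and $\sigma=\sigma_r$. Then m − 2 < σ ≤ m − 1.

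Identify 0 with 1. For N ≥ m, let $S_N$ consist of the last of $Y_1,\dots,Y_N$ before y and the first m − 1 after y, in cyclic order. These points span an arc containing y. Its probability $\ell_N$ is observable: it is the difference of two of the $U_i$, plus 1 if the arc passes through 0.

If the arc passes through 0, put $D_N=0$. Otherwise let $D_N=P'(y)$, where P is the polynomial of degree less than m through the points $(Y_i,U_i)$, $Y_i\in S_N$. For m = 2 this is the ratio of a U-spacing to a Y-spacing. Define

$$T_0=D_m+\frac{D_{m+1}-D_m}{\ell_m^{\,r}},\tag{1.2}$$

which uses r observations.

**1.1 LEMMA.** *For f ∈ $\mathcal F$ we have $|D_N-f(y)|\le C\ell_N^\sigma$. The statistic $T_0$ is integrable, and $E_fT_0=f(y)$.*

PROOF. If the arc passes through 0, then $\ell_N\ge\min(y,1-y)/L$ and the bound is immediate. Otherwise the nodes lie in an interval of length at most $L\ell_N$. By Rolle's theorem, each of the first m − 1 derivatives of F − P vanishes somewhere in this interval. The last of them is $f^{(m-2)}$ minus a constant, so it is $O(\ell_N^{\sigma-m+2})$ there. Integrating m − 2 times gives the bound.

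On the U-scale, the ordered configuration $S_N$ has density $\{N!/(N-m)!\}(1-\ell)^{N-m}$, where ℓ is the length of its arc. Its law therefore has density $\binom Nm(1-\ell)^{N-m}$ with respect to that of $S_m$. Also, $S_{N+1}$ is the same function of $(S_N,Y_{N+1})$ for every N. Hence

$$E(D_{N+1}-D_N)=E\Big[\binom Nm(1-\ell_m)^{N-m}(D_{m+1}-D_m)\Big].\tag{1.3}$$

The weights in (1.3) sum over N ≥ m to $\ell_m^{-r}$.

The difference $D_{m+1}-D_m$ is $O(\ell_m^\sigma)$, and it vanishes unless $Y_{m+1}$ falls in the arc. Thus

$$E\,\ell_m^{-r}|D_{m+1}-D_m|\le CE\,\ell_m^{\sigma-m}<\infty,$$

because $P(\ell_m\le x)\le(2x)^m$. We may therefore sum (1.3) under the expectation. Since $ED_N\to f(y)$, the lemma follows. ∎

### 1.2 THE CASE: X OBSERVED AND ψ KNOWN

For 0 < α < 1 define

$$J\phi(x)=\phi(x)+\frac{\alpha\lambda^{-\alpha}}{\Gamma(1-\alpha)}\int_0^\infty\{\phi(x)-\phi(x+w)\}\,e^{-\lambda w}w^{-1-\alpha}\,dw.$$

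For a function A of several variables, let $\mathbf JA$ be the result of applying J in each variable.

**1.2 LEMMA.** *Let $0<\varepsilon_i\le1$, and let $A\in C_c^\infty(\mathbb R^n)$ satisfy $|\partial^\nu A|\le M\prod\varepsilon_i^{-\nu_i}$ for all $\nu\in\{0,1\}^n$. Let $\mathbf W$ have independent coordinates with density g. Then, for every $u\in\mathbb R^n$,*

$$E\,\mathbf JA(u+\mathbf W)=A(u),\qquad \sup|\mathbf JA|\le CM\prod_i\varepsilon_i^{-\alpha},\tag{1.4}$$

$$E|\mathbf JA(u+\mathbf W)|\le CM\sum_{k\in K}\prod_i(1+|k_i|)^{-a}.\tag{1.5}$$

*Here K is the set of $k\in\mathbb Z^n$ for which the box with centre $(u_i+k_i\varepsilon_i)$ and half-sides $\varepsilon_i$ meets the support of A.*

PROOF. The operator J multiplies $e^{i\omega x}$ by $(1-i\omega/\lambda)^\alpha=1/Ee^{i\omega W}$. Fourier inversion gives the identity in (1.4).

Let φ be supported in $[x_0-\varepsilon,x_0+\varepsilon]$, with |φ| ≤ M and |φ′| ≤ M/ε. Then

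$$|J\phi(x)|\le CM\varepsilon^{-\alpha}(1+|x-x_0|/\varepsilon)^{-1-\alpha}.$$

For $|x-x_0|\le2\varepsilon$ this follows by splitting the integral at w = ε. For other x it follows from the support of φ.

Use a smooth product partition of unity to write $A=\sum_{k\in K}A_k$, with $A_k$ supported in the k-th box. Applying the last bound in one variable at a time gives

$$|\mathbf JA_k(u+w)|\le CM\prod_i\varepsilon_i^{-\alpha}(1+|w_i/\varepsilon_i-k_i|)^{-1-\alpha}.$$

Summing over k gives the bound in (1.4). Taking expectations gives (1.5), since

$$\int_0^\infty x^{\alpha-1}(1+|x-k|)^{-1-\alpha}dx\le C(1+|k|)^{-a}.\qquad∎$$

The lemma will be used conditionally on $(Y_i)=z$. Call u *attainable* if $u_i=F(z_i)$ for all i, for some f ∈ $\mathcal F$. Given a statistic of (U,Y), we find a function $A_z(u)$ that agrees with it at every attainable u. Then $(\mathbf JA_Y)(X)$ has the same conditional mean given the $Y_i$.

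We use the following fixed $C_c^\infty$ functions. The function ζ equals 1 on the unit cube. The function χ equals 1 on a sufficiently large interval [−C,C], and $\chi_1(x)=x\chi(x)$. The function $\omega_j$ equals $x^{-j}$ on [1/L, L].

**1.1 THEOREM (UNBIASEDNESS).** *If n ≥ 3 and α < 1 − 1/n, an unbiased estimator of order 1 exists for every s > 0.*

PROOF. Take r = 3 in (1.2). Let $T_1$ equal $(D_3-D_2)\ell_2^{-3}$ when both y and $Y_3$ lie between $Y_1$ and $Y_2$, and let it be zero otherwise.

For fixed z and attainable u, the remainder $T_0-T_1$ is either zero or one of finitely many fixed $C_c^\infty$ functions of u divided by $|z_i-z_j|$, where $z_i$ and $z_j$ are on opposite sides of y. This uses $\ell_2\ge c$ for arcs through 0. The function $1/|z_i-z_j|$ is integrable over such pairs. So (1.4) converts the remainder into a statistic of (X,Y) with the same mean and a bounded first absolute moment.

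Next multiply $T_1$ by $\prod_{i=4}^n\ell_2^{-1}1\{Y_i\text{ is between }Y_1\text{ and }Y_2\}$. This leaves its mean unchanged. Fix z for which all the indicators equal 1, and put

$$\Delta=|z_2-z_1|,\qquad\varepsilon=\Delta^{1+\sigma},\qquad \rho_i(u)=u_i-u_1-\frac{z_i-z_1}{z_2-z_1}(u_2-u_1).$$

At attainable u we have $|\rho_i|\le C\varepsilon$. Moreover $D_3-D_2=\pm\rho_3/d$, where d is the distance between the two points of $S_3$, and $\ell_2=\pm(u_2-u_1)$. Both signs are determined by z. We may therefore take

$$A_z(u)=\pm\frac{\varepsilon}{d\,\Delta^n}\,\zeta(u)\,\omega_n(\ell_2/\Delta)\,\chi_1(\rho_3/\varepsilon)\prod_{i=4}^n\chi(\rho_i/\varepsilon).$$

Lemma 1.2 applies with $\varepsilon_i=\varepsilon$ and $M=C\varepsilon\Delta^{-n}/d$.

For k ∈ K, the integer $j=k_2-k_1$ satisfies |j| ≤ CΔ/ε. For fixed j, the points of K lie on a bounded number of lines parallel to (1,…,1). Since na > 1, we can choose η ∈ (0,a) with na − 2η > 1. As $(1+|k_1|)(1+|k_2|)\ge1+|j|$,

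$$\prod_i(1+|k_i|)^{-a}\le(1+|j|)^{-\eta}\sum_i(1+|k_i|)^{-(na-2\eta)}.$$

The last sum has a bounded total along each line. Hence the sum in (1.5) is at most $C(\Delta/\varepsilon)^{1-\eta}$, and

$$E\big(|\mathbf JA_z(X)|\;\big|\;Y=z\big)\le C\Delta^{1-n+\sigma\eta}/d.$$

On the region h/2 < Δ ≤ h, all the $z_i$ are within h of y, and the integral of 1/d is $O(h^{n-1})$. This region contributes $O(h^{\sigma\eta})$, which is summable over dyadic h. The sum of the two converted statistics is the required estimator. ∎

**1.2 THEOREM (VARIANCE AND HIGHER MOMENTS).** *If p ≥ 2 and α < α\*(n,s,p), an unbiased estimator of order p exists.*

PROOF. Since $\alpha_r$ decreases for r ≥ ⌈s⌉ + 2, there is an r with 3 ≤ r ≤ min(n, ⌈s⌉ + 2) and $\alpha<\alpha_r$. We use only r pairs. From r ≥ σ + 2 we get

$$\alpha r\le(p-1)\alpha r<\frac{p\sigma-(p-1)r}{\sigma+1}\le\frac{\sigma+2-2p}{\sigma+1}<1.\tag{1.6}$$

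The statistic (1.2) vanishes unless $\min z_i<y<\max z_i$. For such z put

$$\Delta=\max z_i-\min z_i,\qquad\varepsilon_i=\Delta^{\sigma+2-r}\prod_{j\ne i}|z_i-z_j|\le\Delta^{\sigma+1},$$

$$\Lambda(u)=\Delta^{r-2-\sigma}\sum_i\frac{u_i}{\prod_{j\ne i}(z_i-z_j)}=\sum_i\pm\frac{u_i}{\varepsilon_i}.$$

At attainable u, the first sum is the divided difference $F[z_1,\dots,z_r]$. This is $\Delta^{-1}$ times the difference of two values of $f^{(m-2)}/(m-1)!$ at points at most Δ apart. Hence |Λ(u)| ≤ C. By Lagrange's formula, the coefficients of $u_i$ in $D_m$ and $D_{m+1}$ are $O(\Delta^\sigma/\varepsilon_i)$.

Let l be the Lebesgue length of the arc of $S_m$. Define

$$A_z(u)=\zeta(u)\,\chi(\Lambda(u))\Big[\chi_1(D_m)+l^{\sigma-r}\,\omega_r\Big(\frac{\ell_m}l\Big)\chi_1\Big(\frac{D_{m+1}-D_m}{l^\sigma}\Big)\Big].$$

By Lemma 1.1 this agrees with $T_0$ at attainable u. The second term vanishes unless $z_r$ lies in the arc, and then l ≥ cΔ. Every argument of a cutoff is thus affine in u, with i-th coefficient $O(1/\varepsilon_i)$. So Lemma 1.2 applies with $M=C\Delta^{\sigma-r}$.

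For attainable u, the set K lies in a slab $|\sum\pm k_i|\le C$. In this slab each coordinate is determined by the others up to a bounded number of choices. The points with $R\le\max|k_i|<2R$ therefore contribute at most

$$CR^{-a}R^{\alpha(r-1)}=CR^{\alpha r-1}$$

to the sum in (1.5). By (1.6), that sum is bounded.

Put $T=(\mathbf JA_Y)(X)$ and η = (p − 1)α. Combining (1.4) and (1.5),

$$E(|T|^p\mid Y=z)\le C\Delta^{p(\sigma-r)}\prod_i\varepsilon_i^{-\eta}.\tag{1.7}$$

The arithmetic-geometric mean inequality gives

$$\prod_i\prod_{j\ne i}|z_i-z_j|^{-\eta}\le\sum_i\prod_{j\ne i}|z_i-z_j|^{-r\eta}.$$

Since rη < 1 by (1.6), the integral of the right side over $[y-h,y+h]^r$ is $O(h^{r-r(r-1)\eta})$. The integral of (1.7) over h/2 < Δ ≤ h is thus at most C times h raised to the power

$$r+p(\sigma-r)-r\eta(\sigma+1)=(p-1)\,r(\sigma+1)(\alpha_r-\alpha)>0.$$

Summing over dyadic h bounds $E_f|T|^p$ uniformly on $\mathcal F$. Finally, $E_fT=E_fT_0=f(y)$. ∎

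**1.1 COROLLARY.** *If $\alpha<\alpha^*(n_0,s,2)$, then for every $n\ge n_0$ there is an unbiased estimator whose variance is O(1/n), uniformly on $\mathcal F$.*

PROOF. Average the estimator of Theorem 1.2 over disjoint blocks of size $n_0$. ∎

**1.1 REMARK (COMPARISON WITH THE USUAL ESTIMATOR).** Without X, the minimax mean squared error is of order $n^{-2s/(2s+1)}$ (Tsybakov (2009)). Under the condition of Corollary 1.1, the concomitant thus improves the rate as well as removing the bias. Our estimators can be negative, and we make no claim that their variance is small in small samples.

## 2. NON-EXISTENCE OF UNBIASED ESTIMATORS

Fix a smooth ξ supported in [−1,1], with |ξ| ≤ 1, ξ(0) = 0 and ξ′(0) = 1. Put

$$\xi_h(z)=h\,\xi((z-y)/h),\qquad b(z)=z(1-z).$$

The derivatives $\xi_h'$ are bounded uniformly in h. Throughout, κ > 0 is a small constant, h is small, and $0\le t\le\kappa h^s$.

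### 2.1 THE CASE: ψ KNOWN

**2.1 THEOREM.** *If n ≤ 2 or α > 1 − 1/n, no unbiased estimator of order 1 exists, whatever the value of s.*

PROOF. Let

$$F_{\theta,t}(z)=z+b(z)\{\theta_0+\theta_1z+t\xi_h(z)\}.$$

For small κ, its density belongs to $\mathcal F$ whenever $\theta\in[-5\kappa,5\kappa]^2$. Let $p_t$ be the density of the sample when θ has a fixed smooth prior supported in $[-\kappa,\kappa]^2$. Let $\bar p$ be its density when t = 0 and θ is uniform on $[-5\kappa,5\kappa]^2$. We shall prove that

$$|p_t-p_0|\le Ct\,\bar p.\tag{2.1}$$

The left side vanishes unless some $|z_i-y|\le h$. An unbiased T of order 1 would therefore satisfy

$$t\,b(y)=\int T(p_t-p_0)\le Ct\int_{\min|z_i-y|\le h}|T|\,\bar p.$$

The last integral tends to zero with h, which is a contradiction.

To prove (2.1), write $x_i-z_i=b(z_i)w_i$. Cancel the common factor $\prod b(z_i)^{-a}e^{-\lambda x_i}$ from all the densities. Then $p_t$ becomes

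$$Q(t)=\int M(\theta,t)\prod_i(\rho_i)_+^{-a}\,d\theta,\qquad\rho_i=w_i-\theta_0-\theta_1z_i-t\xi_h(z_i).$$

Here $\rho_+^{-a}$ means $\rho^{-a}1\{\rho>0\}$. The function M is supported in $\theta\in[-\kappa,\kappa]^2$, and M and its first derivatives are uniformly bounded. Likewise $\bar p$ becomes a quantity comparable to

$$\bar Q=\int_{[-5\kappa,5\kappa]^2}\prod_i(w_i-\theta_0-\theta_1z_i)_+^{-a}\,d\theta.$$

*Suppose n ≤ 2.* There is a line $c_0+c_1z$ with bounded coefficients through the points $(z_i,\xi_h(z_i))$. Translating θ by $t(c_0,c_1)$ moves all dependence on t into M. This gives $|Q(t)-Q(0)|\le Ct\bar Q$.

*Suppose na < 1.* We may assume that all $w_i\ge-3\kappa$, since otherwise Q vanishes. Restricting the integral $\bar Q$ to $\theta_0\le-4\kappa$, $\theta_1\le0$ shows that

$$\bar Q\ge c\,\Pi,\qquad\Pi=\prod_i(1+|w_i|)^{-a}.$$

Decompose $\rho_+^{-a}=\sum_{j\ge0}\phi_j(\rho)$ by a smooth dyadic partition. Then $|\phi_0|+|\phi_0'|\le C(1+|\rho|)^{-a}$. For j ≥ 1, the function $\phi_j$ is supported in $(0,2^{1-j}]$, with $|\phi_j|\le C2^{ja}$ and $|\phi_j'|\le C2^{j(a+1)}$.

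Consider the term of Q with indices $(j_1,\dots,j_n)$, and let $j_i$ be the largest index. Translate $\theta_0$ by $t\xi_h(z_i)$, so that $\rho_i$ no longer depends on t. Now differentiate in t. There are two kinds of contribution.

- If the derivative falls on M or on a factor $\phi_0$, it costs a constant, and the region of integration has area $O(2^{-j_i})$.
- If it falls on $\phi_{j_l}(\rho_l)$ with $j_l\ge1$, it costs $C2^{j_l}|z_l-z_i|$. The region then lies in the intersection of two strips, whose area is $O(2^{-j_i-j_l}/|z_l-z_i|)$.

In both cases the contribution is at most $C\,\Pi\,2^{-j_i+a\sum_lj_l}$. Since na < 1, these bounds are summable over all indices. Thus $|Q(t)-Q(0)|\le Ct\,\Pi$, which proves (2.1). ∎

**2.2 THEOREM.** *If p > 1 and α > α\*(n,s,p), no unbiased estimator of order p exists.*

PROOF. We show that a perturbation at scale h can be absorbed, at small average cost, by coarser changes in F and by shifts of the noise.

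The quantity α\* is continuous in s, and we shall use only densities close to 1 in Hölder norm. So we may increase s slightly and assume that it is not an integer. By hypothesis there is a γ ∈ (0,1] such that

$$r(1+\alpha x)\ge q(x-1)+\gamma\qquad\text{for }r=1,\dots,n\text{ and }0\le x\le\min(s+1,r-1).\tag{2.2}$$

Indeed, this is clear for x ≤ 1. For r ≥ 3 it holds at the right endpoint because $\alpha>\alpha_r$, and hence throughout by linearity.

*Step 1. The prior and the noise labels.* Let $\chi_0$ be smooth, equal to 1 on [−1,1] and zero outside [−2,2]. For H = 1, 1/2, 1/4, … and 0 ≤ i < n, put

$$e_{H,i}(z)=H^{s+1}\Big(\frac{z-y}H\Big)^i\chi_0\Big(\frac{z-y}H\Big),\qquad F_{\theta,t}(z)=z+b(z)\Big\{\sum_\nu\theta_\nu e_\nu(z)+t\xi_h(z)\Big\},$$

where ν = (H,i) and h is dyadic. Let the $\theta_\nu$ be independent with density $\pi(\theta)\propto(\kappa^2-\theta^2)_+^{q+1}$. Then $\pi'/\pi\in L^q(\pi)$.

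Put η = s + 1 − ⌈s⌉, which lies in (0,1). The derivatives of $e_{H,i}$ of orders ⌈s⌉ and ⌈s⌉ + 1 are $O(H^\eta)$ and $O(H^{\eta-1})$. Also $\sum_H\min(H^\eta,xH^{\eta-1})\le Cx^\eta$. Hence the densities $f_{\theta,t}$ belong to $\mathcal F$ for small κ.

Write $g=\sum_{j\ge0}g_j$ with $g_j=g\,\varphi_j^q/\sum_l\varphi_l^q$. Here $(\varphi_j)$ is a smooth dyadic partition of unity on (0,∞), with $\varphi_0$ supported in [1/2,∞) and $\varphi_j$ in $[2^{-j-1},2^{1-j}]$ for j ≥ 1. Attach to each $W_i$ a label $j_i$, so that $(j_i,W_i)$ has density $g_j(w)$, and put $\varepsilon_i=2^{-j_i}$. Direct calculation gives

$$P(\varepsilon_i\le x)\le Cx^\alpha,\qquad E\big(|(g_{j_i}'/g_{j_i})(W_i)|^q\;\big|\;j_i\big)\le C\varepsilon_i^{-q}.\tag{2.3}$$

*Step 2. An information inequality.* Suppose that $c_\nu$ and $\rho_i$ are measurable functions of (z,ε), with $c_\nu=0$ for H < h, such that

$$\xi_h(z_i)=\sum_\nu c_\nu e_\nu(z_i)+\rho_i,\qquad i=1,\dots,n.\tag{2.4}$$

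When all $|z_i-y|>h$, take them all to be zero and put G = 0. Otherwise put

$$G=1+\sum|c_\nu|+\sum|\rho_i|/\varepsilon_i.$$

Let $\theta'=\theta+tc$ and $W_i'=W_i+tb(Y_i)\rho_i$. Then $X_i=F_{\theta',0}(Y_i)+W_i'$, so any estimator T is a function of (θ′,Y,W′) that does not involve t. These variables and the labels have density

$$m_t=\prod_{H\ge h}\pi(\theta'_\nu-tc_\nu)\prod_if_{\theta'-tc,\,t}(z_i)\,g_{j_i}\big(w_i'-tb(z_i)\rho_i\big),$$

where the prior of the unshifted coefficients is included in the reference measure.

This density is continuously differentiable in t. Undo the translations, and use (2.3), Minkowski's inequality and 1/L ≤ f ≤ L. This gives

$$\|\partial_t\log m_t\|_{L^q(m_t)}\le C\|G\|_q,$$

where on the right z is uniform and independent of the labels. If T is unbiased of order p, Hölder's inequality now yields

$$t\,b(y)\le\int_0^t\!\int|T|\,|\partial_\tau m_\tau|\,d\tau\le Ct\,\|G\|_q.$$

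It therefore suffices to arrange (2.4) so that $EG^q\to0$ as h → 0.

*Step 3. Choice of the representation.* Number the points by increasing $|z_i-y|$, and put $\delta_i=\max(|z_i-y|,h)$. Suppose that $\delta_1=h$. For a set I of indices define

$$B(x)=h\prod_{i\in I,\ i\ne\min I}\max(1,x/\delta_i).$$

Fix μ ≥ 1. Starting from the empty set, examine i = 1, …, n in turn, and add i to I if $\mu\varepsilon_i<B(\delta_i)$. Neither this addition nor later ones change $B(\delta_i)$.

If I has no index with $\delta_i=h$, the choice c = 0 gives G ≤ Cμ.

Otherwise let $i_1<i_2<\cdots$ be the members of I. The divided differences of $\xi_h$ satisfy

$$|\xi_h[z_{i_1},\dots,z_{i_l}]|\le Ch\prod_{j=2}^l\delta_{i_j}^{-1}.\tag{2.5}$$

To see this, let the first k of these nodes be the ones within 2h of y. The divided difference in (2.5) equals that of $\xi_h/\prod_{k<j\le l}(\cdot-z_{i_j})$ at those k nodes. The (k−1)-th derivative of this function is $O(h^{2-k}\prod_{k<j\le l}\delta_{i_j}^{-1})$, which gives (2.5).

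For dyadic H ∈ [h,1], let P be the polynomial interpolating $\xi_h$ at those nodes of I that are within 2H of y. Newton's formula and (2.5) give

$$\sup_{|z-y|\le x}|P(z)|\le CB(x)\qquad(x\ge h).$$

Use $P(z)\chi_0((z-y)/H)$ as the sum in (2.4). Its coefficients are $O(H^{-s-1}B(H))$. For i ∈ I the residual $\rho_i$ is zero. For i ∉ I it is at most $CB(\delta_i)\le C\mu\varepsilon_i$ in absolute value.

Since $B(2x)\le2^nB(x)$, we obtain G ≤ Cμ unless I contains an index with $\delta_i=h$ and

$$B(x)>\mu x^{s+1}\quad(h\le x\le1),\qquad\quad\varepsilon_i<B(\delta_i)/\mu\quad(i\in I).\tag{2.6}$$

Call this event failure at μ. It cannot occur for $\mu\ge h^{-s}$, because B(h) = h.

*Step 4. The probability of failure.* Fix z and a set I that contains an index with $\delta_i=h$ and satisfies the first condition of (2.6). Write

$$\delta_i=h^{x_i},\qquad B(h^\tau)/\mu=h^{v(\tau)},\qquad R(\tau)=\#\{i\in I:x_i>\tau\}.$$

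On (0,1) the function R is nonincreasing and at least 1. Also v′ = R − 1 almost everywhere, and v(τ) ≤ (s+1)τ. With $v_+=\max(v,0)$, we claim that

$$\sum_{i\in I}\{x_i+\alpha v_+(x_i)\}=\int_0^1R\,(1+\alpha v_+')\,d\tau\ \ge\ q\{v(1)-1\}+\gamma.\tag{2.7}$$

The equality holds because $v_+(0)=0$. For the inequality, let $(0,\tau_1)$ be the interval, possibly empty, on which R > s + 2. On $(\tau_1,1)$ apply (2.2) pointwise, with r = R and $x=v_+'$. On $(0,\tau_1)$ replace R by its lower bound ⌈s⌉ + 2, integrate, and apply (2.2) with $x=v_+(\tau_1)/\tau_1\le s+1$. Adding the two bounds proves (2.7).

Since $h^{v(1)}=h/\mu$, inequality (2.7) says that

$$\prod_{i\in I}\delta_i\min\{1,B(\delta_i)/\mu\}^\alpha\le h^\gamma\mu^{-q}.$$

By (2.3), the second condition of (2.6) then has conditional probability at most $Ch^\gamma\mu^{-q}/\prod_{i\in I}\delta_i$ given z. Integrating over z and summing over I gives

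$$P(\text{failure at }\mu)\le Ch^\gamma\mu^{-q}\log^n(1/h).$$

Finally, use in (2.4) the first μ among 1, 2, 4, … at which failure does not occur. Only O(log(1/h)) values are needed, so

$$EG^q\le Ch+Ch^\gamma\log^{n+1}(1/h)\to0.\qquad∎$$

For p = 2 we have $\alpha_r\le(r-4)/\{r(r-1)\}$, with equality when s ≥ r − 2. This bound is largest at r = 7 and r = 8. Theorems 1.2 and 2.2 therefore give the following.

**2.1 COROLLARY (BOUNDED VARIANCE).** *In model (1.1), no unbiased estimator has bounded variance if n ≤ 4, if s ≤ 5/2, or if α > 1/14. For s ≥ 5, such an estimator exists below the following value of α and does not exist above it.*

| Number of pairs | 5 | 6 | 7 or more |
|---|---|---|---|
| Critical shape α | 1/20 | 1/15 | 1/14 |

### 2.2 THE CASE: ψ UNKNOWN, WITH ADDITIONAL DATA

For the ratio estimator of Ahmad and Singh (1985), a sufficiently large additional sample on X serves asymptotically as well as knowledge of ψ. For exact unbiasedness it does not.

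**2.3 THEOREM.** *Suppose that (X,Y) is known to have the copula of (1.1), with f ∈ $\mathcal F$, but that ψ is unknown. Then no integrable statistic based on n pairs and $n_a$ further independent observations on X is unbiased for f(y) under all f and ψ. This holds for all n, $n_a$, s and α.*

PROOF. Let $F_t(z)=z+t\xi_h(z)$ on the real line, and let V be uniform on [0,1] and independent of W. The pair

$$(X,Y)=\big(F_t^{-1}(V+W),\ F_t^{-1}(V)\big)$$

has the required copula. The density of Y belongs to $\mathcal F$ and equals 1 + t at y. The likelihood ratio of one pair against t = 0 is

$$\Big(\frac{F_t(x)-F_t(z)}{x-z}\Big)^{\alpha-1}e^{-\lambda t\{\xi_h(x)-\xi_h(z)\}}F_t'(x)F_t'(z)=1+O(t),$$

uniformly in x > z and h. For an additional observation it is $\psi_0(F_t(x))F_t'(x)/\psi_0(x)$, where $\psi_0$ is the density of V + W. This is also 1 + O(t), since $\psi_0$ is smooth and positive near y.

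The full likelihood ratio equals 1 outside the event $\Omega_h$ that some observed coordinate is within h of y. Unbiasedness of T would thus give

$$t=E_tT-E_0T\le C't\,E_0\big(|T|1_{\Omega_h}\big),$$

with C′ independent of h. This is impossible for small h. ∎
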